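# When Simulation-Optimization Algorithms Can Be Evaluated at the Canonical Rate

Claude

*Autonomous unpublished manuscript*

Guo and Henderson estimate the distribution function and quantiles of the objective value reached by a simulation-optimization algorithm at the rate $T^{-1/3}$, where $T$ is the evaluation budget. We determine when the canonical rate $T^{-1/2}$ is possible. Let the objective function have Hölder smoothness $\beta$ in $d$ variables, and let the value reached have a density of smoothness $s$. Then the canonical rate is attainable, in the minimax sense, if and only if $2s\beta\ge d$. Above this threshold we find the optimal budget allocation and the exact constant, assuming only that the noise has bounded variance. Below it a factor $\log T$ is unavoidable, and we find its exact coefficient for Gaussian noise.

General Terms: Algorithms, Performance, Theory

## 1. INTRODUCTION

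In a simulation-optimization problem the objective function is an expectation,
$$g(x):=E\,G(x),$$
and it is accessed through a simulation that returns independent copies of $G(x)$ at any requested design $x$. An algorithm that is allowed $t$ simulation runs returns a random solution $X(t)$, whose quality is
$$V(t):=g(X(t)).$$
To evaluate the algorithm, one divides a second budget $T$ between running it and assessing the solutions it returns. Guo and Henderson [n.d.] optimize this division when all solutions receive the same number of runs. They estimate the mean of $V(t)$ with root mean squared error (RMSE) of order $T^{-1/2}$. On a continuous feasible region, their rate for the distribution function $F$ and for quantiles is $T^{-1/3}$.

In this paper we optimize over all sequential procedures, including those that use the locations of the solutions. Let $g$ have smoothness $\beta$ on $[0,1]^d$, let the density $f$ of $V(t)$ have smoothness $s$ near $r$, and let the noise variance be at most $\sigma^2$. We show that the local minimax RMSE for $F(r)$ is asymptotically
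$$
\begin{cases}
\Big[\sqrt{tF(r)(1-F(r))}+\sigma f(r)\Big]\,T^{-1/2} & \text{if } 2s\beta>d,\\[4pt]
\text{of order } T^{-1/2} & \text{if } 2s\beta=d,\\[4pt]
c_*\,\sigma f(r)\,\dfrac{d-2s\beta}{(2+2s)(2\beta+d)}\;T^{-1/2}\log T & \text{if } 2s\beta<d,
\end{cases}
$$
where $c_*=1.3069\ldots$, and the last line is for Gaussian noise. For a quantile $q$, set $r=q$ and divide by $f(q)$. In particular, a Lipschitz objective can be evaluated at the canonical rate in any dimension if $f$ is smooth enough.

The rate $T^{-1/3}$ for nested simulation goes back to Lee [1998] and Gordy and Juneja [2010]. Broadie et al. [2011] come arbitrarily close to $T^{-2/5}$ by sequential allocation. Adaptive multilevel methods reach $T^{-1/2}\log T$ for probabilities [Giles and Haji-Ali 2019] and $T^{-1/2}(\log T)^{5/4}$ for quantiles [Crépey et al. 2026]. These methods make no use of the smoothness of $g$. The canonical rate is available when likelihood ratios between designs are known [Zhang et al. 2022], which we do not assume.

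A second line of work fits a metamodel to $g$; see Liu and Staum [2009] and Hong et al. [2017]. Wang et al. [2024] and Liu et al. [2023] obtain rates that improve with the smoothness of $g$. However, for independently sampled designs, Chen and Gao [2026] show that the minimax rate for the weighted volume of a set $\{g\ge r\}$ is $T^{-\beta/(2\beta+1)}$, which is sub-canonical for every $\beta$. We therefore use the metamodel to decide where to simulate next, as Li and Xiu [2010] do for deterministic models, and we remove its bias by a randomly truncated Taylor series, as in Blanchet et al. [2015].

Our logarithmic lower bound perturbs a density at many scales. Such perturbations are used for convex functionals by Nguyen [2027], who credits preprints of Dewasurendra. The constant $c_*$ is known from the study of square-root boundaries for Brownian motion [Shepp 1967; Davis 1976].

Our contributions are the following.

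— We give estimators of the distribution function and quantiles that converge at the canonical rate when $2s\beta\ge d$. The law of $X(t)$ is unknown and may be singular, and the noise needs only a bounded variance.

— We prove that no procedure attains this rate uniformly when $2s\beta<d$.

— We find the exact constants on both sides of the threshold.

— Above the threshold, we obtain allocations for multiple budgets and multivariate central limit theorems with no bias term.

Section 2 describes the model. Sections 3 and 4 treat the distribution function and quantiles, first for one budget and then for several. Section 5 considers reused sample paths, and Section 6 summarizes. Conditions are listed in Appendix A and lemmas in Appendix B. The main arguments are sketched in the text and proved in full in Appendix C.

## 2. FRAMEWORK

A *problem* consists of the law $\mu$ of $X=X(t)$ on $[0,1]^d$ and the laws of $G(x)$, $x\in[0,1]^d$. Write $V=g(X)$. At each step a *procedure* does one of two things:

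- It runs the algorithm, at cost $t\ge1$, and observes an independent copy of $X$.
- It runs the simulation at a design $x$ of its choice, at cost 1, and observes an independent copy of $G(x)$.

Choices may be randomized and may depend on the past. The total cost must never exceed $T$. Other computation is free. The algorithm is a black box: only its output is seen, and no relation between $\mu$ and $g$ is assumed beyond Conditions A1–A3 of Appendix A.

These conditions say that $g$ is $\beta$-smooth, that $V$ has a positive $s$-smooth density on an interval $I$, and that $\operatorname{Var}G(x)\le\sigma^2$. The levels of interest lie in a smaller interval $I_0$. Let $\mathcal P$ be the class of such problems, and let $\mathcal G\subset\mathcal P$ consist of those with $G(x)\sim\mathcal N(g(x),\sigma^2)$. Guo and Henderson do not assume that $g$ is smooth. Theorem 3.3 shows that the assumption cannot be dropped here.

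Two exponents govern the results:
$$\gamma:=\frac{\beta}{2\beta+d},\qquad \alpha:=\frac1{2+2s}.$$
The function $g$ can be learned to accuracy $T^{-\gamma}$. Smoothing $F$ at scale $T^{-\alpha}$ causes a bias of order $T^{-1/2}$. The condition $2s\beta\ge d$ is equivalent to $\gamma\ge\alpha$.

A problem is *interior* if it satisfies A1 and A2 with a smaller constant $L$ and on an open interval containing the closure of $I$.

**Definition 2.1.** For $P_0\in\mathcal G$ and $\eta>0$, let $\mathcal G(P_0,\eta)$ contain the problems in $\mathcal G$ whose $F$ and $f$ are within $\eta$ of those of $P_0$, uniformly on $I$. We call $v_T(\cdot)$ a *local minimax lower bound* if, for every interior $P_0\in\mathcal G$ and every $\eta>0$,
$$\liminf_{T\to\infty}\ \inf_{\text{procedures}}\ \sup_{P\in\mathcal G(P_0,\eta)}\frac{\operatorname{MSE}_P}{v_T(P_0)}\ge1,$$
where MSE denotes mean squared error.

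These neighborhoods localize only the law of $V$. In upper bounds, constants $C$ and terms $o(1)$ are uniform over $P\in\mathcal P$ and $r\in I_0$. We write $\phi$ for the standard normal density and $w(u):=(1+u^2)^{-1}$.

## 3. DISTRIBUTION FUNCTION

A solution whose value is far from $r$ can be classified by a metamodel at no further cost. Simulation is needed only near the level $r$. We first construct a replication that spends its effort there, and then optimize the allocation.

### 3.1. A Conditionally Unbiased Replication

Spend $T_0$ runs on the metamodel $\hat g$ of Lemma B.1, which has accuracy $\epsilon:=C_0T_0^{-\gamma}$. Let $K$ be the kernel of Lemma B.2 built from $\phi$, and let $H(u):=\int_u^\infty K$. This is a smooth version of $\mathbb I(u\le0)$. The norm $\|K\|_1$ can be made arbitrarily close to 1, and $K=\phi$ when $s\le1$.

Choose a bandwidth $h\in[4\epsilon,1]$ and an intensity $a>0$. A replication runs the algorithm once, obtains $X=x$, and sets $u:=(\hat g(x)-r)/h$. It then draws three independent variables:

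- $M$, Poisson with mean $a|K(u)|/h$;
- $U$, Bernoulli with mean $\nu:=\epsilon^3h^{-2}w(u)$;
- $J$, with $P(J=j)=2^{1-j}$ for $j\ge2$.

Its output is
$$
W:=H(u)-\frac{\operatorname{sgn}K(u)}{a}\sum_{i=1}^{M}\big(G_i(x)-\hat g(x)\big)
+\frac{U\,2^{J-1}}{\nu}\,\frac{H^{(J)}(u)}{J!}\prod_{j=1}^{J}\frac{\bar G_j(x)-\hat g(x)}{h}.\tag{1}
$$
Here the $\bar G_j(x)$ are averages of separate batches of $\lceil\epsilon^{-2}\rceil$ new runs, which are performed only if $U=1$.

**Proposition 3.1.** *Fix $K$, let $a$ range over a compact subset of $(0,\infty)$, and let $4\epsilon\le h\to0$. Then*
$$E[W\mid\hat g,X]=H\big((V-r)/h\big).$$
*Moreover, there is a function $\Xi\ge0$ of $\hat g$ with $E\,\Xi^2\le C$ such that*
$$\operatorname{Var}(W\mid\hat g)\le F(r)(1-F(r))+\sigma^2f(r)\|K\|_1/a+o(1)+C(\epsilon/h)\,\Xi,\tag{2}$$
$$E[\operatorname{cost}(W)\mid\hat g]\le t+af(r)\|K\|_1+o(1)+C(\epsilon/h)\,\Xi.\tag{3}$$

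Thus an error in the metamodel affects variance and cost, but not bias. Both remain bounded as $h\to0$, provided the metamodel is accurate at scale $h$.

### 3.2. The Single-Budget Case

*3.2.1. At and Above the Threshold.* Define
$$A(r):=\sqrt{tF(r)(1-F(r))}+\sigma f(r).$$

**Theorem 3.2.**

(a) *If $2s\beta>d$, there is a procedure such that, uniformly on $\mathcal P$,*
$$\operatorname{MSE}\hat F(r)\le\frac{A(r)^2+o(1)}{T}.$$

(b) *If $2s\beta=d$, there is a procedure with $\operatorname{MSE}\hat F(r)\le C/T$ on $\mathcal P$.*

(c) *For all $\beta$, $s$ and $d$, the quantity $A(r)^2/T$ is a local minimax lower bound.*

**Proof Sketch.** The bandwidth must be at least of order $T^{-\gamma}$ for Proposition 3.1 to apply, and at most of order $T^{-\alpha}$ to control the bias. The product of the leading terms of (2) and (3) is least at
$$a=\sigma\sqrt{\frac{t}{F(r)(1-F(r))}}.\tag{4}$$
For (c), shift $g$ and reweight $\mu$ so that both kinds of run carry the same information per unit cost. □

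The optimal allocation spends the fraction $\sqrt{tF(r)(1-F(r))}/A(r)$ of the budget on the algorithm. It runs the algorithm on the order of $T$ times, compared with $T^{2/3}$ under uniform allocation. Most of the resulting solutions are never simulated. The constant has the same form as the one Guo and Henderson obtain for the mean, which is $\sqrt{t\operatorname{Var}V}+\sigma$ when the noise variance is constant.

*3.2.2. Below the Threshold.* The function
$$\omega(z):=e^{z^2/2}-z\int_0^ze^{v^2/2}\,dv$$
is even and decreases from 1 to $-\infty$ on $[0,\infty)$. Let $c_*=1.3069\ldots$ be its positive zero, and define
$$B(r):=c_*(\alpha-\gamma)\,\sigma f(r).$$

**Theorem 3.3.** *Suppose that $2s\beta<d$. Then $B(r)^2(\log T)^2/T$ is a local minimax lower bound. There is a procedure such that, uniformly on $\mathcal G$,*
$$\operatorname{MSE}\hat F(r)\le\big(B(r)^2+o(1)\big)\frac{(\log T)^2}{T}.$$

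**Proof Sketch.** A $\beta$-smooth function can take unrelated values, within about $T^{-\gamma}$ of $r$, on about $T^{1-2\gamma}$ cells. We perturb the density of these values by a multiple of $1/(v-r)$ on all scales between $T^{-\alpha}$ and $T^{-\gamma}$. The change in $F(r)$ grows with the number of scales, while the information per run stays bounded. For the upper bound, the metamodel handles the coarser scales, and a square-root stopping boundary handles the rest. □

The coefficient $B(r)$ vanishes as the threshold is approached. Together the two theorems give the following characterization.

**Corollary 3.4.** *The minimax MSE for $F(r)$ over $\mathcal P$, or over $\mathcal G$, is $O(1/T)$ if and only if $2s\beta\ge d$.*

### 3.3. The Multiple-Budget Case

Now consider budgets $t_1<\dots<t_l$, and suppose that sample paths are not reused. A run with budget $t_k$ costs $t_k$ and returns $X(t_k)$. Let $F_k$ and $f_k$ refer to $V(t_k)$. We impose A2, and the constraint in Definition 2.1, for each $k$ on its own interval. Let $A_k$ be the constant $A(r_k)$ for budget $t_k$, and let $T_k$ be the effort spent on $F_k(r_k)$.

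**Theorem 3.5.** *Suppose that $2s\beta>d$. There is a procedure, with $T_k$ asymptotically proportional to $A_k$, such that*
$$\sum_{k}\operatorname{MSE}\hat F_k(r_k)\le\frac{(\sum_kA_k)^2+o(1)}{T}.$$
*There is another, with $T_k$ asymptotically proportional to $A_k^2$, such that*
$$\max_k\operatorname{MSE}\hat F_k(r_k)\le\frac{\sum_kA_k^2+o(1)}{T}.$$
*If the levels $r_k$ are distinct, the leading terms are local minimax lower bounds for the respective criteria.*

The lower bounds cover procedures that share simulation runs between budgets. When two levels coincide, such sharing may help, and we claim only the upper bounds.

## 4. QUANTILES

Fix $0<p<1$ and let $q:=\sup\{r:F(r)<p\}$. In this section the classes are restricted to problems with $q\in I_0$. For an interior problem we also require $q$ to lie in the interior of $I_0$.

### 4.1. The Single-Budget Case

**Theorem 4.1.** *Theorems 3.2 and 3.3 hold for estimators $Q$ of $q$, with $A(r)$ and $B(r)$ replaced by*
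$$\frac{\sqrt{tp(1-p)}}{f(q)}+\sigma\qquad\text{and}\qquad c_*(\alpha-\gamma)\,\sigma,$$
*respectively.*

**Proof Sketch.** Starting from a crude estimate, take a fixed number of Newton steps for the equation $F(r)=p$. Nearly all of the budget goes to the last step. □

Below the threshold, the leading error depends on neither $p$, nor $t$, nor $f(q)$.

### 4.2. The Multiple-Budget Case

Let $q_k$ be the $p$th quantile of $V(t_k)$.

**Theorem 4.2.** *Theorem 3.5 holds for estimators of $q_1,\dots,q_l$, with $r_k=q_k$ and $A_k=\sqrt{t_kp(1-p)}/f_k(q_k)+\sigma$.*

In particular, these allocations are optimal whenever the quantile improves strictly with the budget.

## 5. MULTIDIMENSIONAL CENTRAL LIMIT THEOREMS

Suppose now that one run, of cost $t_l$, yields all of $X(t_1),\dots,X(t_l)$. Assume $2s\beta>d$, and fix $K$ and intensities $a_1,\dots,a_l>0$. Build one metamodel with $T_0=T/\log T$, and let $h=T^{-(\alpha+\gamma)/2}$. On each of $n$ paths compute (1) for every $k$, at level $r_k$ and with independent simulation runs. Let $\hat F_k(r_k)$ be the resulting averages.

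Define $\sigma_k^2(v):=E[(G(X(t_k))-V(t_k))^2\mid V(t_k)=v]$, and let $\Lambda$ be the covariance matrix of the indicators $\mathbb I(V(t_k)\le r_k)$. Put
$$\bar t:=t_l+\|K\|_1\sum_ka_kf_k(r_k),\qquad \Sigma:=\Lambda+\|K\|_1\operatorname{Diag}\big[\sigma_k^2(r_k)f_k(r_k)/a_k\big]_k.$$

**Theorem 5.1.** *Assume A1–A3 for each budget. Suppose that $\sup_xE\,G(x)^4<\infty$ and that each $\sigma_k^2$ is continuous at $r_k$. If $n\sim T/\bar t$, then the total cost divided by $T$ tends to 1 in probability, and*
$$\sqrt T\,\big[\hat F_k(r_k)-F_k(r_k)\big]_k\Rightarrow\mathcal N(0,\bar t\,\Sigma).$$
*The same holds at deterministic levels $r_k(T)\to r_k$.*

**Corollary 5.2.** *Assume these conditions with $r_k=q_k$ in the interior of its interval $I_0$. If the estimators above are used in the last Newton step of Theorem 4.1, then*
$$\sqrt T\,\big[f_k(q_k)(Q_k-q_k)\big]_k\Rightarrow\mathcal N(0,\bar t\,\Sigma).$$

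Under uniform allocation, simulation noise appears in the limit as a bias. Here it contributes a diagonal term to the covariance.

## 6. SUMMARY

The distribution function and quantiles of $V(t)$ can be estimated at the same minimax rate as its mean exactly when $2s\beta\ge d$. Above this threshold, the optimal RMSE is the sum of a term for running the algorithm and a term for assessing its output. Below the threshold, the scales that a metamodel cannot resolve produce a logarithmic factor.

We have not determined the constant at $2s\beta=d$, and the upper bound below the threshold is proved only for Gaussian noise of known variance. The procedures use the constants in Appendix A. The results are asymptotic, and we make no claim about performance at small budgets.

## A. CONDITIONS

For $\beta>0$, let $\|\cdot\|_\beta$ be the maximum of the sup norms of all derivatives of order at most $\lceil\beta\rceil-1$ and the Hölder constants, with exponent $\beta-\lceil\beta\rceil+1$, of those of order $\lceil\beta\rceil-1$. We use the following elementary fact. If $\lambda\ge1$ and all derivatives of $\varphi$ of order $j$ are bounded by $c\lambda^j$ for $0\le j\le\lceil\beta\rceil$, then
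$$\|\varphi\|_\beta\le Cc\lambda^\beta.\tag{5}$$

Fix $\beta,s,\sigma,\rho,L>0$ and $r_0\in\mathbb R$. Let $I:=(r_0-2\rho,r_0+2\rho)$ and $I_0:=[r_0-\rho,r_0+\rho]$.

**A1.** $\|g\|_\beta\le L$ on $[0,1]^d$.

**A2.** On $I$, the variable $V$ has a density $f$ with $\|f\|_s\le L$ and $f\ge1/L$.

**A3.** The law of $G(x)$ is measurable in $x$, and $\operatorname{Var}G(x)\le\sigma^2$ for all $x$.

For the lower bounds, $L$ must not be too small. Fix a nondecreasing $C^\infty$ map $\Psi$ of $[0,1]$ onto $[-4\rho,4\rho]$ that vanishes on $[1/3,2/3]$. We assume
$$L>\max\{6\rho,\ 1/(6\rho),\ |r_0|+\rho+\|\Psi\|_\beta\}.$$
Interior problems then exist: take $g(x)=r_0+\Psi(x_1)$ and $V$ uniform on $[r_0-3\rho,r_0+3\rho]$.

## B. LEMMAS

Throughout, $T$ is sufficiently large.

**Lemma B.1 (Metamodel).** *There is a constant $C_0$ with the following property. For $T/\log T\le T_0\le T$, one can compute $\hat g$ from at most $T_0$ simulation runs so that $\Delta:=g-\hat g$ and $\epsilon:=C_0T_0^{-\gamma}$ satisfy*
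$$E\exp\big(\Delta(x)^2/\epsilon^2\big)\le2\quad\text{for all }x.$$
*Moreover, the event $\mathcal E:=\{\sup|\Delta|\le\epsilon\log T\}$ has probability $1-O(T^{-2})$.*

**Proof.** We first estimate one value $g(x)$ from $m$ runs, following Devroye et al. [2016]. For $1\le j\le m$, take the median of $j$ means of disjoint groups of size $\lfloor m/j\rfloor$. Center at it a closed interval of half-width $\sigma\sqrt{8j/m}$. By Chebyshev's inequality, each group mean is farther than this from $g(x)$ with probability at most $1/4$. By Hoeffding's inequality, the interval misses $g(x)$ with probability at most $e^{-j/8}$.

Find the least index for which the intervals from that index through $m$ intersect. Take the midpoint of the intersection and project it onto $[-L,L]$. With probability at least $1-9e^{-j/8}$, all intervals from $j$ onward contain $g(x)$, and the error is then at most $2\sigma\sqrt{8j/m}$. The error never exceeds $2L$. Hence its sub-Gaussian norm, $\inf\{c:E\exp(\text{error}^2/c^2)\le2\}$, is at most $C/\sqrt m$.

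Now divide $[0,1]^d$ into $\lceil T_0^{1/(2\beta+d)}\rceil^d$ equal cubes. On each, interpolate such estimates on a regular tensor grid by a polynomial of degree $\lceil\beta\rceil$ in each variable. Each node can be given $m\asymp T_0^{2\gamma}$ runs. Interpolation has bounded weights and reproduces Taylor polynomials. So $\Delta(x)$ is $O(T_0^{-\gamma})$ plus a combination, with bounded weights, of boundedly many node errors. The first claim follows from the triangle inequality for the sub-Gaussian norm. The second follows from a union bound over at most $T$ nodes. □

The next lemma uses Richardson extrapolation, which Giorgi et al. [2020] apply to nested simulation.

**Lemma B.2 (Smoothing).** *Let $\kappa$ be a symmetric probability density with $\kappa(v)\le Ce^{-v^2/C}$. For $\lambda\ge2$, define*
$$K(v):=\sum_{i=0}^{i_*}b_i\lambda^{-i}\kappa(\lambda^{-i}v),\qquad b_i:=\prod_{0\le j\le i_*,\ j\ne i}\frac{\lambda^{2j}}{\lambda^{2j}-\lambda^{2i}},\qquad i_*:=\big\lfloor\lceil s\rceil/2\big\rfloor,$$
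*and $H(u):=\int_u^\infty K$. Then $\sum_ib_i=1$, and $\|K\|_1\to1$ as $\lambda\to\infty$. For fixed $\lambda$,*
$$E\,H\big((V-r)/h\big)=F(r)+O(h^{1+s}).\tag{6}$$
*Also, for any fixed measurable $\varphi$ with $|\varphi|\le Cw$, as $h\to0$,*
$$h^{-1}E\,\varphi\big((V-r)/h\big)=f(r)\int\varphi+o(1).\tag{7}$$

**Proof.** The $b_i$ are the Lagrange weights at 0 for the nodes $\lambda^{2i}$. Thus $\sum b_i=1$ and $\sum b_i\lambda^{2ij}=0$ for $1\le j\le i_*$. With symmetry, this shows that $\int K=1$ and that the moments of $K$ of orders $1,\dots,\lceil s\rceil$ vanish. As $\lambda\to\infty$, $b_0\to1$ and the other weights tend to 0.

By Fubini's theorem, the left side of (6) is $\int K(v)F(r+hv)\,dv$. The function $F(r+z)$ differs from its Taylor polynomial of degree $\lceil s\rceil$ by at most $C|z|^{1+s}$. This follows from A2 for $|z|<\rho$, and from the boundedness of $F$ and of the coefficients otherwise. This proves (6).

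In (7), the event $|V-r|\ge\rho$ contributes $O(h)$. The remainder is $\int_{|v|<\rho/h}\varphi(v)f(r+hv)\,dv$, which converges uniformly by A2. □

We use the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality in the form of Massart [1990]: an empirical distribution function of $n$ independent copies has uniform error above $z$ with probability at most $2e^{-2nz^2}$.

**Lemma B.3 (Preliminary estimates).** *Let $\iota:=\min(s,1)/18$. At cost $O(T^{2/3})$ one obtains estimates such that, with probability $1-O(T^{-2})$,*
$$\sup_{I_0}|\tilde F-F|\le CT^{-1/9},\qquad \sup_{I_0}|\tilde f-f|\le CT^{-\iota},$$
*and $|\tilde q-q|\le CT^{-1/9}$ if $q\in I_0$. They may be taken with values in $[\rho/L,1-\rho/L]$, $[1/L,L]$ and $I_0$, respectively.*

**Proof.** Generate $\lceil T^{1/3}\rceil$ solutions and average $\lceil T^{1/3}\rceil$ runs at each. Let $\tilde F$ be the empirical distribution function of the averages, and $\tilde q$ its $p$th quantile. An average differs from its conditional mean by more than $T^{-1/9}$ with probability at most $\sigma^2T^{-1/9}$. By A2 and the DKW inequality, $|\tilde F-F|\le CT^{-1/9}$ on $[r_0-3\rho/2,r_0+3\rho/2]$ with the stated probability. Since $f\ge1/L$, the bound for $\tilde q$ follows. Take $\tilde f(v):=T^{1/18}[\tilde F(v+T^{-1/18})-\tilde F(v)]$. Finally, project onto the stated ranges, which contain the true values. □

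The next lemma is a version, for a strict budget, of the principle that efficiency is measured by variance times expected cost [Glynn and Whitt 1992].

**Lemma B.4 (Budget).** *Fix $\zeta\in(0,1)$. Suppose that independent copies of a replication $W$ are available, with*
$$\operatorname{cost}(W)\ge1,\qquad \bar c:=E\operatorname{cost}(W)\le T^{\zeta/4},\qquad E\big[\operatorname{cost}(W);\operatorname{cost}(W)>T^{1-\zeta}\big]\le T^{-4}.$$
*For $T/3\le T'\le T$ there is a procedure, not depending on the law of the replication, that never spends more than $T'$ and returns $\hat F\in[0,1]$ with*
$$E(\hat F-F(r))^2\le(1+o(1))\frac{\bar c\operatorname{Var}W}{T'}+(EW-F(r))^2+O(T^{-2}).$$
*The error terms depend only on $\zeta$ and $T$.*

**Proof.** Let $\eta:=1/\log T$. Perform $n_0:=\lceil T^{1-\zeta/2}\rceil$ trial replications, with average cost $\hat c$. Then average $n:=\lfloor(1-4\eta)T'/\hat c\rfloor$ new replications and project onto $[0,1]$. If any step would exceed the budget, stop and return 0.

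For any fixed sample size between $n_0$ and $T$, the average cost lies within $(1\pm\eta)\bar c$ with probability $1-O(T^{-2})$. Indeed, truncation at $T^{1-\zeta}$ changes the mean by at most $T^{-4}$, and changes some cost with probability at most $T^{-3}$. For the truncated costs, the multiplicative Chernoff bound gives probability at most $2\exp(-\eta^2T^{\zeta/2}/12)$ to a relative deviation above $\eta/2$.

If the trial average is in this range, then $n_0\le n\le T$ and $n=(1+o(1))T'/\bar c$. If the second average is also in this range, the total cost is at most
$$2n_0T^{\zeta/4}+(1-4\eta)\frac{1+\eta}{1-\eta}\,T'\le T'.$$
Given the trial, the uninterrupted average has MSE $\operatorname{Var}W/n+(EW-F(r))^2$. The exceptional events contribute $O(T^{-2})$. □

**Lemma B.5 (van Trees inequality [Gill and Levit 1995]).** *Let the data have a density that is continuously differentiable in $\theta$, with Fisher information $\mathcal I(\theta)$. Give $\theta$ the prior density proportional to $\cos^2(\pi\theta\sqrt T/(2\Theta))$ on $|\theta|\le\Theta/\sqrt T$. Then every estimator satisfies*
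$$E(\hat\theta-\theta)^2\ge\frac1{E\,\mathcal I(\theta)+\pi^2T/\Theta^2}.$$

We apply this to targets that equal a constant plus $c_T(\theta+o(T^{-1/2}))$, uniformly in $\theta$. Given an estimator of such a target with Bayes MSE $v$, invert the linear part and project onto the parameter interval. This yields $\hat\theta$ with
$$\big(E(\hat\theta-\theta)^2\big)^{1/2}\le\sqrt v/|c_T|+o(T^{-1/2}).\tag{8}$$

## C. PROOFS

**PROOF OF PROPOSITION 3.1.** Cramér's inequality for Hermite polynomials [Abramowitz and Stegun 1964, 22.14.17] gives $|\phi^{(j)}(u)|\le\sqrt{j!}\,e^{-u^2/4}$. Hence $H$ is entire and
$$|H^{(j)}(u)|\le C\sqrt{j!}\,w(u),\qquad j\ge1.\tag{9}$$
Condition on $\hat g$ and $X=x$. Write $\Delta=\Delta(x)$ and $y:=(g(x)-r)/h=u+\Delta/h$. Let $W_1$ and $W_2$ be the second and third terms of (1), including their signs. They are independent.

The compound Poisson formulas give
$$EW_1=H'(u)\frac{\Delta}{h},\qquad\operatorname{Var}W_1=\frac{|K(u)|}{ah}\big(\operatorname{Var}G(x)+\Delta^2\big).\tag{10}$$
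Each factor in the product in $W_2$ has mean $\Delta/h$ and second moment at most $z:=(\Delta^2+\sigma^2\epsilon^2)/h^2$. By (9),
$$EW_2^2\le\frac{Cw(u)^2}{\nu}\sum_{j\ge2}\frac{(2z)^j}{j!}\le C\,\frac{\epsilon}{h}\,\frac{w(u)}{h}\Big(\frac{\Delta^2}{\epsilon^2}+\sigma^2\Big)^2e^{2z}.\tag{11}$$
In particular $W_2$ is integrable, and $EW_2=\sum_{j\ge2}H^{(j)}(u)(\Delta/h)^j/j!$. Summing the Taylor series gives $EW=H(y)$. Since $EJ=3$, the expected cost is
$$t+\frac{a|K(u)|}{h}+3\nu\lceil\epsilon^{-2}\rceil,\qquad\text{where}\quad 3\nu\lceil\epsilon^{-2}\rceil\le6\,\frac{\epsilon}{h}\,\frac{w(u)}{h}.\tag{12}$$

For $v$ between $u$ and $y$ we have $w(v)\le2w(y)(1+\Delta^2/h^2)$. With (9), this gives
$$|K(u)-K(y)|\le C\frac{|\Delta|}{h}\,w(y)\Big(1+\frac{\Delta^2}{h^2}\Big).\tag{13}$$
Since $h\ge4\epsilon$, we have $e^{2z}\le C\exp(\Delta^2/(8\epsilon^2))$. Also $\epsilon^2\le\epsilon/h$, and powers of $|\Delta|/\epsilon$ can be absorbed into an exponential. Thus the conditional variance exceeds $\sigma^2|K(y)|/(ah)$, and the conditional cost exceeds $t+a|K(y)|/h$, by at most
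$$C\,\frac\epsilon h\cdot\frac{w(y)}{h}\exp\Big(\frac{\Delta^2}{2\epsilon^2}\Big).$$

Define $\Xi:=h^{-1}\int w(y)\exp(\Delta^2/(2\epsilon^2))\,d\mu$. The Cauchy–Schwarz inequality, Lemma B.1 and (7) give
$$E\,\Xi^2\le2\Big(h^{-1}\int w(y)\,d\mu\Big)^2\le C.$$
Now integrate over $x$. By (7), $h^{-1}\int|K(y)|\,d\mu=f(r)\|K\|_1+o(1)$. Since $|H(y)-\mathbb I(y\le0)|\le Cw(y)$, (7) also gives $\operatorname{Var}H((V-r)/h)=F(r)(1-F(r))+o(1)$. This proves (2) and (3). □

**PROOF OF THEOREM 3.2.** Compute $\tilde F$ by Lemma B.3, and define $a$ by (4) with $\tilde F$ in place of $F$. Independently compute $\hat g$. In case (a) take $T_0=T/\log T$ and $h=T^{-(\alpha+\gamma)/2}$. In case (b) take $T_0=T/2$ and $h=4\epsilon$. Apply the procedure of Lemma B.4 to (1), using the remaining budget $T'$.

Its hypotheses hold conditionally on any $\hat g$ in $\mathcal E$. There $w(u)\le Cw(y)\log^2T$, so the expected cost is $O(\log^2T)$ by (12) and (7). The cost is at most $t+M+CT^{2\gamma}J$, where $M$ is Poisson with mean $O(T^\gamma)$ and $J$ is geometric. So the tail condition holds with $\zeta=(1-2\gamma)/2$.

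The complement of $\mathcal E$ and the failure event of Lemma B.3 contribute $O(T^{-2})$ to the MSE. By (6), the squared bias is $O(h^{2+2s})$.

In case (a) we have $T'\sim T$, $\epsilon/h\to0$ and $h^{2+2s}=o(1/T)$. Multiply (2) by (3) and take expectations, using $E\,\Xi^2\le C$. This gives
$$T\operatorname{MSE}\hat F(r)\le\Big[\sqrt{tF(r)(1-F(r))}+\sigma f(r)\|K\|_1\Big]^2+o(1).$$
The bound is uniform for each fixed $\lambda$. Letting $\lambda=\lambda(T)$ grow sufficiently slowly proves (a).

In case (b) the product of (2) and (3) is at most $C(1+\Xi)^2$, which has bounded expectation. Since $\gamma=\alpha$, we have $h^{2+2s}=O(1/T)$. This proves (b).

Part (c) is the case $l=1$ of the lower bound in Theorem 3.5, proved below. □

**PROOF OF THEOREM 3.3, LOWER BOUND.**

*Step 1: a base problem with a flat piece.* Let $P_0$ be interior. Add to its variable $V$ an independent variable with a $C^\infty$ density of small support. The sum $V'$ has a density $f_0$ on $I$ that satisfies A2 with a constant below $L$ and has bounded derivatives of all orders. Its distribution function and density are as close on $I$ to those of $P_0$ as we wish. It therefore suffices to prove the bound with $f_0(r)$ in place of $f(r)$.

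Project $V'$ onto $[r-4\rho,r+4\rho]$, which does not change its distribution function on $I$. Let $g_0(x):=r+\Psi(x_1)$. Using a right inverse of $\Psi$, choose $\mu_0$ so that $g_0(X)$ has this projected law. Then $\|g_0\|_\beta<L$, and $g_0=r$ on the cube $[1/3,2/3]^d$.

All perturbations below tend to zero in the relevant Hölder norms, so they stay in the given neighborhood. We shift and rescale the simulation output so that $r=0$ and $\sigma=1$.

*Step 2: perturbed densities.* Fix $\Theta>0$ and a nonzero $C^\infty$ function $\chi:\mathbb R\to[0,1]$ supported in $[\gamma',\alpha']\subset(\gamma,\alpha)$. For $|\theta|\le\Theta/\sqrt T$, set
$$\psi(v):=\frac1v\,\chi\Big(\frac{\log(1/|v|)}{\log T}\Big),\qquad f_\theta:=f_0+\theta\psi.$$
The function $\psi$ is odd and is supported on $T^{-\alpha'}\le|v|\le T^{-\gamma'}$. It satisfies $|\psi^{(j)}|\le C_jT^{(j+1)\alpha'}$. By (5), $\|\theta\psi\|_s\le CT^{(1+s)\alpha'-1/2}\to0$. The corresponding distribution functions satisfy
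$$F_\theta(v)=F_0(v)-\theta\log T\int\chi,\qquad|v|\le T^{-\alpha'}.\tag{14}$$

*Step 3: problems with these densities.* Let
$$\delta:=T^{-\gamma}/\log T,\qquad N:=\lceil T^{1/(2\beta+d)}\rceil^d\asymp T^{1-2\gamma},\qquad p_0:=\int_{-\delta}^{\delta}f_\theta.$$
The number $p_0\asymp\delta$ does not depend on $\theta$. Let $Q_\theta$ be the inverse of $v\mapsto p_0^{-1}\int_{-\delta}^vf_\theta$. For large $T$ it is defined and $C\delta$-Lipschitz on $[-1,2]$.

Draw independent uniform variables $U_1,\dots,U_N$ on $[0,1]$, with ranks $R_1,\dots,R_N$. Divide $[1/3,2/3]^d$ into $N$ equal cubes, called cells, each with affine coordinates $z\in[-1,2]^d$. Let $\vartheta$ be a $C^\infty$ function with values in $[0,1]$, equal to 1 on $[0,1]^d$ and compactly supported in $(-1,2)^d$. Define
$$g(x):=\vartheta(z)\,Q_\theta\Big(\frac{R_j-1+z_1}{N}\Big)\quad\text{on cell }j,$$
and $g:=g_0$ elsewhere. Let $\mu$ agree with $\mu_0$ on $\{|g_0|>\delta\}$. Place its remaining mass by spreading $p_0/N$ uniformly over the part $z\in[0,1]^d$ of each cell. Note that $\mu$ depends on neither $\theta$ nor the $U_j$.

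Given that $X$ lies in some cell, the argument of $Q_\theta$ is uniform on $[0,1]$. Hence, for every realization of the ranks, $g(X)$ has density exactly $f_\theta$ on $I$.

To check A1, put $\varphi(z_1):=Q_\theta((R_j-1+z_1)/N)$. Then $|\varphi|\le C\delta$ and $\varphi'=(p_0/N)/f_\theta(\varphi)$. The $i$th derivative of $1/f_\theta$ is $O(T^{i\alpha'})$, and $p_0/N\le T^{-\alpha'}$ because $1-\gamma>\alpha'$. Induction with the chain rule gives $|\varphi^{(i)}|\le C_ip_0/N$ for $i\ge1$. So the derivatives of order $i$ of $g-g_0$ are $O(\delta N^{i/d})$. By (5),
$$\|g-g_0\|_\beta\le C\delta N^{\beta/d}\le C/\log T.$$
All these problems are therefore admissible. We give $\theta$ the prior of Lemma B.5, independently of the $U_j$.

*Step 4: comparison with independent values.* Let $v_j:=Q_\theta(U_j)$. Given $\theta$, these are independent with density $f_\theta/p_0$ on $[-\delta,\delta]$. Consider an auxiliary experiment with the same $\mu$, whose objective $g^\circ$ equals $\vartheta(z)v_j$ on cell $j$ and $g_0$ elsewhere.

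The quantity $\max_j|U_j-R_j/N|$ is at most the uniform error of the empirical distribution function of the $U_j$. By the DKW inequality,
$$E\sup|g-g^\circ|\le C\delta/\sqrt N\le C/(\sqrt T\log T).$$
We now compare the experiments by a coupling argument like that of Wang et al. [2022, Lemma 2]. Given $\theta$ and the $U_j$, the chain rule bounds the Kullback–Leibler divergence between the two laws of the data by $T\sup|g-g^\circ|^2/2$. By Pinsker's inequality, the joint laws of $\theta$ and the data are within $O(1/\log T)$ in total variation. An estimator with values in the parameter interval has squared error at most $4\Theta^2/T$. Its Bayes risks in the two experiments thus differ by $o(1/T)$.

*Step 5: information in the auxiliary experiment.* Algorithm runs, and simulation runs outside the cells, have known laws and may be treated as randomization. A run in cell $j$ can be generated from an $\mathcal N(v_j,1)$ observation by multiplying by $\vartheta(z)$ and adding independent noise. We may therefore assume that the procedure makes at most $T$ such observations, at adaptively chosen indices.

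If index $j$ is observed $m_j$ times with sum $S_j$, the likelihood of $\theta$ is proportional to
$$\prod_{j=1}^N\int_{-\delta}^{\delta}f_\theta(v)\,e^{vS_j-m_jv^2/2}\,dv.$$
The score is $\sum_j\ell_j$, where $\ell_j=E_\theta[\psi(v_j)/f_\theta(v_j)\mid\text{data}]$. As observations accrue, each $\ell_j$ is a bounded martingale starting at 0. Only one of them changes at each step, so they are orthogonal, and $\mathcal I(\theta)=\sum_jE_\theta\ell_j^2$.

Let $\varpi$ be the $\mathcal N(y,1/m)$ density conditioned on $[-\delta,\delta]$, where $m=m_j\ge1$ and $y=S_j/m_j$. Since $f_\theta=f_0(0)+o(1)$ uniformly on that interval,
$$|\ell_j|\le\frac{1+o(1)}{f_0(0)}\Big|\int\psi\varpi\Big|.$$
We claim that, uniformly in $m$ and $y$,
$$\Big(\int\psi\varpi\Big)^2\le(1+o(1))\frac{m}{c_*^2}+o(T^{2\gamma}).\tag{15}$$
By symmetry take $y\ge0$, and put $\bar y:=\max(y,\delta/2)$. There are three cases.

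(i) Suppose $m\delta\bar y\le\log^2T$. Then $|(\log\varpi)'|\le3m\bar y\le3\delta^{-1}\log^2T$. Since $\varpi$ integrates to 1, it follows that $\varpi\le C\delta^{-1}\log^2T$ and $|\varpi'|\le C\delta^{-2}\log^4T$. As $\psi$ is odd,
$$\Big|\int\psi\varpi\Big|\le\int_0^{T^{-\gamma'}}\frac{|\varpi(v)-\varpi(-v)|}{v}\,dv\le CT^{2\gamma-\gamma'}\log^6T=o(T^\gamma).$$

(ii) Suppose $m\delta\bar y>\log^2T$ and $y>\delta/2$. For $v$ in the support of $\psi$ we have $|v|\le\delta/20$. So for $v'\in[\delta/4,\delta/2]$,
$$\log\frac{\varpi(v')}{\varpi(v)}=m(v'-v)\Big(y-\frac{v+v'}2\Big)\ge\frac{m\delta y}{15}\ge\frac{\log^2T}{15}.$$
Thus $\varpi(v)\le4\delta^{-1}\exp(-(\log^2T)/15)$. Since $\int|\psi|\le\log T$, the integral in (15) is $o(1)$.

(iii) Suppose $m\delta\bar y>\log^2T$ and $y\le\delta/2$. Then $m\delta^2>2\log^2T$, so the conditioning event has probability $1-o(1)$. Define
$$D(z):=\int_0^\infty\frac{\phi(v-z)-\phi(v+z)}{v}\,dv.$$
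For $z\ge0$ the integrand is nonnegative. Because $0\le\chi\le1$,
$$0\le\int\psi\varpi\le(1+o(1))\sqrt m\,D(y\sqrt m).$$
Differentiation under the integral gives $(e^{z^2/2}D(z))'=e^{z^2/2}$. Hence $D'(z)=1-zD(z)=e^{-z^2/2}\omega(z)$. The maximum of $D$ is therefore attained at $c_*$, and it equals $1/c_*$.

This proves (15). Since $\sum_jm_j\le T$ and $NT^{2\gamma}=O(T)$,
$$\mathcal I(\theta)\le(1+o(1))\frac{T}{c_*^2f_0(0)^2}.$$

*Step 6: conclusion.* Combine Lemma B.5, Step 4, (8) and (14). The worst-case MSE of any procedure satisfies
$$\liminf_{T\to\infty}\frac{T\operatorname{MSE}}{\log^2T}\ge\frac{(\int\chi)^2}{(c_*f_0(0))^{-2}+\pi^2/\Theta^2}.$$
Let $\Theta\to\infty$ and $\int\chi\to\alpha-\gamma$. In the original units, $f_0(0)$ becomes $\sigma f_0(r)$. □

**PROOF OF THEOREM 3.3, UPPER BOUND.** Rescale so that $\sigma=1$. Build $\hat g$ with $T_0=T/\log T$, and condition on a realization in $\mathcal E$. Set
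$$\delta:=2\epsilon\log T,\qquad m_1:=\delta^{-2},\qquad m_2:=T^{2\alpha},\qquad \ell:=\log(m_2/m_1)\sim2(\alpha-\gamma)\log T.$$
Let $\omega_+:=\max(\omega,0)$, $\Omega:=\int\omega_+$ and $\kappa:=\Omega^{-1}\omega_+*\phi$.

*Step 1: a stopping rule.* Fix $x$ and let $y:=r-g(x)$. Interpolate the partial sums of $r-G_j(x)$ by independent Brownian bridges. This gives a Brownian motion $S_m$ with drift $y$, which can be observed up to time $m$ at cost $\lceil m\rceil$. Put $Y_m:=S_m/\sqrt m$.

At time $m_1$, continue with probability $\omega_+(Y_{m_1})$, and otherwise set $\tau:=m_1$. On continuation, let $\tau$ be the first later time at which $|Y_m|=c_*$. We claim that
$$P(\tau>m)=\Omega\sqrt{m_1/m}\;\kappa(y\sqrt m),\qquad m\ge m_1.\tag{16}$$

By time inversion, $\tilde S_v:=vS_{1/v}$ is a driftless Brownian motion started at $y$, and $Y_{1/v}=\tilde S_v/\sqrt v$. Since $\omega''=z\omega'-\omega$, Itô's formula shows that $\sqrt v\,\omega(\tilde S_v/\sqrt v)$ is a local martingale. On the event $|Y_m|<c_*$, run it from $v=1/m$ until either $|\tilde S_v|=c_*\sqrt v$ or $v=1/m_1$. The stopped process is bounded and vanishes on the boundary. Hence
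$$m^{-1/2}E\,\omega_+(Y_m)=m_1^{-1/2}E\big[\omega_+(Y_{m_1});\ |Y|<c_*\text{ on }[m_1,m]\big]=m_1^{-1/2}P(\tau>m).$$
As $E\,\omega_+(Y_m)=\Omega\kappa(y\sqrt m)$, this proves (16).

*Step 2: an unbiased statistic.* For $m\ge m_1$, define
$$\xi(m):=\frac1\Omega\int_{-\infty}^{Y_{m_1}}\omega_++\frac{S_{\tau\wedge m}-S_{m_1}}{2\Omega\sqrt{m_1}}.$$
The first term has mean $\int_{-\infty}^{y\sqrt{m_1}}\kappa$. By Wald's identity and (16), the second has mean
$$\frac{y}{2\Omega\sqrt{m_1}}\int_{m_1}^mP(\tau>v)\,dv=\int_{y\sqrt{m_1}}^{y\sqrt m}\kappa.$$
Take $b_i$ and $H$ from Lemma B.2 with this $\kappa$ and $\lambda=2$. Then $\xi:=\sum_ib_i\,\xi(4^{-i}m_2)$ has mean $H((g(x)-r)/h)$, where $h:=T^{-\alpha}$.

*Step 3: the replication.* Draw $X$. Let $W_0:=\mathbb I(\hat g(X)\le r)$, and let $\mathcal A$ be the event $|\hat g(X)-r|\le\delta$. On $\mathcal A$, with probability $\delta$, compute $\xi$ at $X$ and return $W:=W_0+(\xi-W_0)/\delta$. In all other cases return $W:=W_0$.

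Off $\mathcal A$, the difference $g(X)-r$ has the sign of $\hat g(X)-r$ and magnitude at least $\delta/2$. There $W_0$ is within $C\exp(-\delta^2/(Ch^2))$ of $H((V-r)/h)$. Since $\delta/h$ grows at least as a power of $T$, (6) gives $EW=F(r)+O(T^{-1/2})$.

We have $P(\mathcal A)\le C\delta$. Averaging (16) over $X$ and using (7),
$$P(\tau>m,\mathcal A)\le\big(\Omega f(r)+o(1)\big)\frac{\sqrt{m_1}}{m}\tag{17}$$
uniformly in $m\ge m_1$. Integration gives
$$E[\tau\wedge m_2;\mathcal A]\le\big(\Omega f(r)+o(1)\big)\,\ell/\delta.\tag{18}$$
The expected cost of $W$ is therefore at most $(\Omega f(r)+o(1))\ell$.

On continuation, $|S_{\tau\wedge m}|\le c_*\sqrt{\tau\wedge m}$. All the statistics $\xi(4^{-i}m_2)$ agree when $\tau\le4^{-i_*}m_2$. Hence
$$|\xi-W_0|\le C+\frac{c_*\sqrt{\tau\wedge m_2}}{2\Omega\sqrt{m_1}}+C\sqrt{\frac{m_2}{m_1}}\;\mathbb I(\tau>4^{-i_*}m_2).$$
On $\mathcal A$, the first and third terms have second moments $O(\delta)$, the third by (17). Minkowski's inequality and (18) give
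$$\operatorname{Var}W\le\Big(1+\sqrt{\delta^{-1}E[(\xi-W_0)^2;\mathcal A]}\Big)^2\le\Big(\frac{c_*^2f(r)}{4\Omega}+o(1)\Big)\ell.$$
Variance times expected cost is thus at most $(c_*^2f(r)^2/4+o(1))\ell^2=(B(r)^2+o(1))\log^2T$. The cost never exceeds $t+m_2+1$. Lemma B.4, with $\zeta=(1-2\alpha)/2$ and $T'\sim T$, completes the proof. □

**PROOF OF THEOREM 3.5.** For the upper bounds, estimate each $A_k$ by Lemma B.3. Divide the remaining budget in proportion to the estimates or their squares, and apply Theorem 3.2(a) conditionally.

For the lower bounds, fix an interior Gaussian problem. Let $\mu_k$ be the law of $X(t_k)$, and write $V_k=V(t_k)$. Choose $C^\infty$ functions $\vartheta_k:\mathbb R\to[0,1]$ with disjoint compact supports, such that $\vartheta_k=1$ near $r_k$. Choose $C^\infty$ functions $\psi_k$ with $E\psi_k(V_k)=0$ and $E\psi_k(V_k)^2=1$. For $|\theta_k|\le\Theta/\sqrt T$, define
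$$g_\theta:=\Phi_\theta\circ g,\qquad\Phi_\theta(v):=v-\sigma\sum_k\theta_k\vartheta_k(v),\qquad d\mu_{k,\theta}:=\big(1+\theta_k\sqrt{t_k}\,\psi_k\circ g\big)\,d\mu_k.$$
The map $\Phi_\theta$ and its inverse differ from the identity by $O(T^{-1/2})$, as do their derivatives of each order. By the chain and product rules, the constants in A1 and A2 grow by a factor of at most $1+O(T^{-1/2})$. So these problems lie in the given neighborhood for large $T$.

For $|v-r_k|=O(T^{-1/2})$,
$$
\begin{aligned}
F_{k,\theta}(v)&=E\big[1+\theta_k\sqrt{t_k}\,\psi_k(V_k);\ V_k\le v+\sigma\theta_k\big]\\
&=F_k(r_k)+f_k(r_k)(v-r_k)+c_k\theta_k+o(T^{-1/2}),
\end{aligned}\tag{19}
$$
where $c_k:=\sigma f_k(r_k)+\sqrt{t_k}\,E[\psi_k(V_k);V_k\le r_k]$. Taking $\psi_k(V_k)$ close in $L^2$ to the standardized indicator of $\{V_k\le r_k\}$ makes $c_k$ arbitrarily close to $A_k$.

A simulation run at $x$ carries Fisher information $\vartheta_k(g(x))^2$ about $\theta_k$. These amounts sum to at most 1. An algorithm run with budget $t_k$ carries information $t_k(1+o(1))$ about $\theta_k$ and none about the other coordinates. The conditional scores of successive steps are martingale differences. Hence the total informations satisfy $\sum_k\mathcal I_k(\theta)\le(1+o(1))T$.

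Give the $\theta_k$ independent priors as in Lemma B.5, and put $x_k:=E\,\mathcal I_k(\theta)+\pi^2T/\Theta^2$. Apply the lemma with the other coordinates fixed, and then use Jensen's inequality and (8). The Bayes MSE for the $k$th target is at least $(c_k^2-o(1))/x_k$. Finally,
$$\sum_k\frac{c_k^2}{x_k}\ge\frac{(\sum_kc_k)^2}{\sum_kx_k},\qquad\max_k\frac{c_k^2}{x_k}\ge\frac{\sum_kc_k^2}{\sum_kx_k},\qquad\sum_kx_k\le\Big(1+\frac{l\pi^2}{\Theta^2}+o(1)\Big)T.$$
Let $T\to\infty$, then $\Theta\to\infty$, and then $c_k\to A_k$. □

**PROOF OF THEOREMS 4.1 AND 4.2.** Condition on the estimates of Lemma B.3, and suppose that its bounds hold. The failure event contributes $O(T^{-2})$, since our output lies in $I_0$. The interval $I_*:=I_0\cap[\tilde q-T^{-1/10},\tilde q+T^{-1/10}]$ contains $q$, and $|f(v)/\tilde f(\tilde q)-1|\le CT^{-\iota}$ on $I_*$.

Let $\Pi$ be the projection onto $I_*$, and let $j_*:=\lceil1/\iota\rceil+1$. Set $Q^{(0)}:=\tilde q$ and
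$$Q^{(j)}:=\Pi\Big[Q^{(j-1)}-\frac{\hat F^{(j)}(Q^{(j-1)})-p}{\tilde f(\tilde q)}\Big],\qquad j=1,\dots,j_*.$$
Each $\hat F^{(j)}$ is the estimator of Theorem 3.2 or 3.3, computed from new runs. Each step but the last has budget $T/\log T$. The last has the remaining $(1-o(1))T$.

Write $\|\cdot\|$ for the conditional $L^2$ norm. The mean value theorem and Minkowski's inequality give
$$\|Q^{(j)}-q\|\le CT^{-\iota}\|Q^{(j-1)}-q\|+\frac{\sup_{v\in I_*}\big(\operatorname{MSE}\hat F^{(j)}(v)\big)^{1/2}}{\tilde f(\tilde q)}.$$
Hence $\|Q^{(j_*-1)}-q\|\le CT^{-1/2}\log^{3/2}T$, and at the last step the first term is $o(T^{-1/2})$. The upper bounds for $Q:=Q^{(j_*)}$ follow, because $A(v)=A(q)+o(1)$ and $B(v)=B(q)+o(1)$ on $I_*$. For several budgets, allocate as in Theorem 3.5.

For the lower bounds of order $1/T$, use the family in the proof of Theorem 3.5 with $r_k=q_k$. By (19), its quantiles are $q_k-c_k\theta_k/f_k(q_k)+o(T^{-1/2})$.

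For the logarithmic lower bound, use the family in the proof of Theorem 3.3, with $r$ equal to the $p$th quantile of $V'$. Since $T^{-1/2}\log T=o(T^{-\alpha'})$, (14) shows that its quantile, in the normalized units, is
$$\frac{\log T\int\chi}{f_0(0)}\,\big(\theta+o(T^{-1/2})\big).$$
In both cases (8) applies as before, with the slope divided by the density. □

**PROOF OF THEOREM 5.1.** It suffices to argue conditionally, along an arbitrary sequence of metamodels in $\mathcal E$. Then $\sup|\Delta|/h\le(\epsilon/h)\log T$, which tends to zero as a power of $T$.

Write the $k$th output on one path as
$$H(y_k)+\tilde W_{1k}+\tilde W_{2k},\qquad y_k:=(V(t_k)-r_k(T))/h,$$
where $\tilde W_{1k}$ and $\tilde W_{2k}$ are the last two terms of (1), centered given the path. By (11) and (7), $E\tilde W_{2k}^2\le C(\epsilon/h)\log^4T\to0$. Also $H(y_k)\to\mathbb I(V(t_k)\le r_k)$ in $L^2$.

Given the path, the $\tilde W_{1k}$ are centered and independent. They are thus uncorrelated with each other and with every $H(y_j)$. By (10), (13) and the continuity of $\sigma_k^2f_k$ at $r_k$, the argument for (7) gives
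$$E\tilde W_{1k}^2\to\|K\|_1\sigma_k^2(r_k)f_k(r_k)/a_k.$$
So the covariance matrix of $[H(y_k)+\tilde W_{1k}]_k$ tends to $\Sigma$.

A centered compound Poisson sum with rate $z$, whose summands have bounded fourth moments, has fourth moment at most $C(z+z^2)$. Here $z\le Cw(y_k)/h$, so $E\tilde W_{1k}^4=O(1/h)=o(n)$. Lyapunov's theorem and the Cramér–Wold device give the normal limit. The bias is $O(h^{1+s})=o(T^{-1/2})$ by (6).

By (12), (13) and (7), the expected cost per path tends to $\bar t$. The average cost concentrates as in the proofs of Lemma B.4 and Theorem 3.2, and the metamodel costs $o(T)$. □

**PROOF OF COROLLARY 5.2.** Let $Q_k'$ be the penultimate Newton iterate for budget $t_k$. These iterates cost $o(T)$, converge in probability to $q_k$, and are independent of the runs in the last step. By the proof of Theorem 4.1, the last projection is inactive with probability tending to 1, and
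$$Q_k-q_k=-\frac{\hat F_k(Q_k')-F_k(Q_k')}{\tilde f_k(\tilde q_k)}+o_P(T^{-1/2}).$$
Apply Theorem 5.1 conditionally on the $Q_k'$, and then Slutsky's theorem. □

## REFERENCES

ABRAMOWITZ, M. AND STEGUN, I. A. 1964. *Handbook of Mathematical Functions.* National Bureau of Standards.

BLANCHET, J. H., CHEN, N., AND GLYNN, P. W. 2015. Unbiased Monte Carlo computation of smooth functions of expectations via Taylor expansions. In *Proc. 2015 Winter Simulation Conference.*

BROADIE, M., DU, Y., AND MOALLEMI, C. C. 2011. Efficient risk estimation via nested sequential simulation. *Management Science 57.*

CHEN, X. AND GAO, W. Y. 2026. Thin sets are not equally thin: Minimax learning of submanifold integrals. arXiv:2507.12673.

CRÉPEY, S., FRIKHA, N., LOUZI, A., AND SPENCE, J. 2026. Adaptive multilevel stochastic approximation of the value-at-risk. arXiv:2408.06531.

DAVIS, B. 1976. On the $L^p$ norms of stochastic integrals and other martingales. *Duke Math. J. 43.*

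DEVROYE, L., LERASLE, M., LUGOSI, G., AND OLIVEIRA, R. I. 2016. Sub-Gaussian mean estimators. *Ann. Statist. 44.*

GILES, M. B. AND HAJI-ALI, A.-L. 2019. Multilevel nested simulation for efficient risk estimation. *SIAM/ASA J. Uncertain. Quantif. 7.*

GILL, R. D. AND LEVIT, B. Y. 1995. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli 1.*

GIORGI, D., LEMAIRE, V., AND PAGÈS, G. 2020. Weak error for nested multilevel Monte Carlo. *Methodol. Comput. Appl. Probab. 22.*

GLYNN, P. W. AND WHITT, W. 1992. The asymptotic efficiency of simulation estimators. *Oper. Res. 40.*

GORDY, M. B. AND JUNEJA, S. 2010. Nested simulation in portfolio risk measurement. *Management Science 56.*

GUO, E. A. AND HENDERSON, S. G. n.d. Optimal budget allocation in the evaluation of simulation-optimization algorithms. Manuscript, Cornell University.

HONG, L. J., JUNEJA, S., AND LIU, G. 2017. Kernel smoothing for nested estimation with application to portfolio risk measurement. *Oper. Res. 65.*

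LEE, S.-H. 1998. Monte Carlo computation of conditional expectation quantiles. Ph.D. thesis, Stanford University.

LI, J. AND XIU, D. 2010. Evaluation of failure probability via surrogate models. *J. Comput. Phys. 229.*

LIU, M. AND STAUM, J. 2009. Estimating expected shortfall with stochastic kriging. In *Proc. 2009 Winter Simulation Conference.*

LIU, R., DING, L., WANG, W., AND ZOU, L. 2023. Improved convergence rate of nested simulation with LSE on sieve. arXiv:2310.11756.

MASSART, P. 1990. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab. 18.*

NGUYEN, S. P. 2027. Where curvature matters in adaptive estimation of nested expectations. arXiv:2612.50848.

SHEPP, L. A. 1967. A first passage problem for the Wiener process. *Ann. Math. Statist. 38.*

WANG, W., WANG, Y., AND ZHANG, X. 2024. Smooth nested simulation: Bridging cubic and square root convergence rates in high dimensions. *Management Science 70.*

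WANG, Y., BAHARAV, T. Z., HAN, Y., JIAO, J., AND TSE, D. 2022. Beyond the best: Estimating distribution functionals in infinite-armed bandits. arXiv:2211.01743.

ZHANG, K., FENG, B. M., LIU, G., AND WANG, S. 2022. Sample recycling for nested simulation with application in portfolio risk measurement. Preprint.
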